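\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\xave}{x_{\mathrm{ave}}}
\newcommand{\nave}{n_{\mathrm{ave}}}
\newcommand{\Tcon}{T_{\mathrm{con}}}
\newcommand{\dist}{\operatorname{dist}}

\title{Spectral convergence times for gossip consensus\\ via deterministically quantized communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the average-preserving gossip algorithm of Carli, Fagnani, Frasca and Zampieri, with gain $1/2$, a uniform deterministic quantizer and independently selected edges. Its states are known to come eventually within one quantization step of the average. We prove that, for every fixed $\eta>0$, they come within $1+\eta$ quantization steps after $O(\lambda^{-1}\log(KN))$ iterations, with probability at least $1-1/N$, on every connected network and from every initial condition. Here $N$ is the number of agents, $K\ge2$ bounds the initial range, and $\lambda$ is the spectral gap. This is the order of the spectral bound for gossip without quantization. The result follows from a bound on the time needed to reach any prescribed distance from the limit set. For $K\le N$, that bound is attained up to a constant factor on the complete graph.
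\end{abstract}

\section{Introduction}
In a gossip algorithm, a network computes the average of the values held by its agents through exchanges between random pairs of neighbors. If real numbers can be exchanged, the speed is governed by the spectral gap $\lambda$ of the network: $O(\lambda^{-1}\log(KN))$ iterations bring $N$ values of range $K$ within unit distance of their average \cite{BGPS}. On digital links the messages have to be rounded. Carli, Fagnani, Frasca and Zampieri \cite{CFFZ} introduced a \emph{compensating} update, which preserves the average in spite of rounding. They proved that, with a deterministic quantizer, it almost surely brings every state within one quantization step of the average in finite time. Their theorem contains no estimate of this time. Their paper closes by asking when quantization starts to matter, and how fast the system moves from then on. We answer both questions for this algorithm, in the worst case over networks.

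\subsection*{Related works}
Exponential convergence while the disagreement is large was studied in \cite{FCFZ}. Lavaei and Murray \cite{LM} extended the convergence theorem to other gains and quantizers, and bounded the expected convergence time through principal submatrices of the Laplacian. For the related algorithm with integer states of \cite{KBS}, the bounds in \cite{ZM,SCHK,EB} rest on hitting and meeting times of random walks. On a complete graph such times are of order $N^2$, whereas $\lambda^{-1}\log N$ is of order $N\log N$.

Bounds of spectral order are known in discrete load balancing, where the error is the \emph{discrepancy}, that is, the largest difference between two integer states. For deterministic rounding, the general guarantee of \cite{RSW} is a discrepancy which grows with the mixing time. For \emph{randomized} rounding, constant discrepancy was obtained on regular graphs in \cite{SS}. The closest result to ours is that of Berenbrink et al.\ \cite{BEF}, who obtain discrepancy $3$ on all connected graphs, again with randomized rounding, with probability $1-\exp(-\log^{1-c}N)$. Their theorem also covers matching schedules, which we do not treat. Discrepancy $2$ on the complete graph is proved in \cite{BFKK}. The arguments of \cite{SS,BEF} use unbiased rounding errors and units of load which all perform random walks. Both properties fail for the algorithm of \cite{CFFZ}.

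The late stage of the algorithm resembles the annihilation of two species, one of which is at rest. Annihilation on finite graphs is studied in \cite{DV,RSSV} for two mobile species, and in \cite{HK} for equally numerous species with arbitrary speeds on regular expanders.

\subsection*{Statement of contributions}
All our upper bounds hold for arbitrary connected graphs, fixed edge probabilities and initial conditions, with universal constants. They distinguish three regimes. At first, the root mean square error obeys the exponential bound of unquantized gossip, up to a factor $\sqrt2$ and an additive constant (Proposition~\ref{prop:first}). Next, the mean squared distance from the limit set falls to $\eps$ in $O(1/(\lambda\eps))$ further steps. Finally, let $\delta$ be the distance from the integers of the average of the symbols $\lfloor 2x_i(0)\rfloor$. Below the level $\eps=\delta$, the decay is exponential again, with rate at least of order $\lambda\delta$.

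Theorem~\ref{th:main} combines the three regimes, and Proposition~\ref{prop:lower} gives a matching lower bound on the complete graph for $K\le N$. Corollary~\ref{cor:x} yields the statement in the abstract and a quantitative form of the theorem of \cite{CFFZ}. It also shows that this deterministic, memoryless rounding rule reaches discrepancy $2$ in spectral time. The same bounds hold for the \emph{partially quantized} update (Section~\ref{sec:partial}).

The main tool is a Lyapunov function which counts pairs of units in excess (Lemma~\ref{lem:even}). It builds on an idea of Coppersmith, Tetali and Winkler \cite{CTW}: a suitable potential for two walkers decreases whichever of them moves. We also use the symbolic dynamics of \cite{CFFZ}, the contraction argument of \cite{CT}, and the comparison between exclusion and independent walks in \cite[Ch.~VIII]{Lig}. The plan of first making the excess sparse, and then thinning it in stages, is that of \cite{SS,BEF}. Everything we need is proved below.

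\section{Problem statement}\label{sec:statement}
Consider a connected undirected graph on $\{1,\dots,N\}$, with $N\ge3$. Agent $i$ has a real state $x_i(t)$, and $\xave(t)$ is the average of the states. At each step one edge $(i,j)$ is selected, independently of the past, with probability $W_{ij}=W_{ji}>0$. Only its endpoints change their states. Sums over $(i,j)$ count each edge once, and $W_{ij}=0$ for other pairs. Let
\[
E_{ij}=(e_i-e_j)(e_i-e_j)^*,\qquad L=\sum_{(i,j)}W_{ij}E_{ij},\qquad M=I-L,
\]
where the $e_i$ are the unit vectors, and let $\lambda$ be the smallest nonzero eigenvalue of $L$. Since $L$ has trace $2$ and at least two nonzero eigenvalues, these all lie in $[\lambda,2-\lambda]$. Hence $\lambda\le1$, and the symmetric stochastic matrix $M$ satisfies
\begin{equation}\label{eq:gap}
\|Mv\|\le(1-\lambda)\|v\|\qquad\text{whenever }\1^*v=0.
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm. We write $\1_{\A}$ for the indicator vector of a set $\A$, and $z_+=\max\{z,0\}$. Scalar operations and inequalities apply to vectors entrywise. The letters $c,C$ denote positive universal constants, which may change from line to line.

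\subsection{Quantizer and update rules}
The agents transmit the rounded values\footnote{This is the form of the quantizer used in the proofs of \cite{CFFZ}. The definition given there differs only at negative half-integers.} $q(x_i)=\lfloor x_i+1/2\rfloor$. When $(i,j)$ is selected, the \emph{compensating} rule is
\begin{equation}\label{eq:comp}
x_i(t+1)=x_i(t)-\tfrac12q(x_i(t))+\tfrac12q(x_j(t)),
\end{equation}
and the \emph{partially quantized} rule is
\begin{equation}\label{eq:part}
x_i(t+1)=\tfrac12x_i(t)+\tfrac12q(x_j(t)).
\end{equation}
In both cases $j$ acts symmetrically. Without quantization, both rules apply the projection $I-E_{ij}/2$. The expected squared distance from the average is then multiplied at each step by at most
\[
\beta=1-\lambda/2,
\]
with equality on the complete graph with uniform probabilities.

\section{Compensating update}\label{sec:comp}
\subsection{Symbolic dynamics}
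Following \cite{CFFZ}, let $n(t)=\lfloor2x(t)\rfloor$. Write $n=a+b$, with $a=\lfloor n/2\rfloor$ and $b=\lceil n/2\rceil$. Then $b=q(x)$, and \eqref{eq:comp} gives
\begin{equation}\label{eq:symb}
n(t+1)=n(t)-E_{ij}b(t),\qquad\text{that is,}\qquad (n_i,n_j)\mapsto(a_i+b_j,\;a_j+b_i).
\end{equation}
The average $\nave$ of the symbols is constant. A \emph{copy} is another solution of \eqref{eq:symb} driven by the same edges. For an integer $\ell$, we measure the excess above $\ell$ by
\[
U_\ell(n)=\sum_i(n_i-\ell)_+,\qquad Y_\ell(n)=\frac1N\sum_i(n_i-\ell)_+^2 .
\]
We abbreviate $Y_\ell(n(t))$ to $Y_\ell(t)$, and likewise for other functions of the state. Note that $U_\ell\le NY_\ell$.

\begin{lemma}\label{lem:basic}
The update \eqref{eq:symb} has the following properties.
\begin{itemize}
\item[(i)] It preserves the entrywise order, and commutes with $n\mapsto n+2\cdot\1$ and with $n\mapsto\1-n$.
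\item[(ii)] It does not increase $\sum_if(n_i)$, for any convex $f$.
\item[(iii)] It decreases $\|n\|^2$ by at least $2\big((b_i-b_j)^2-|b_i-b_j|\big)$.
\item[(iv)] Any copy $m(t)$ satisfies $U_\ell(n(t))\le U_\ell(m(t))+\|(n(0)-m(0))_+\|_1$.
\end{itemize}
\end{lemma}
\begin{proof}
Both $a_i$ and $b_i$ are nondecreasing in $n_i$, and the two maps in (i) send $(a,b)$ to $(a+\1,b+\1)$ and $(-a,\1-b)$. This gives (i). The two new symbols lie between the old ones and have the same sum, which gives (ii). The decrease in (iii) equals $2(a_i-a_j)(b_i-b_j)$, and $a_i-a_j$ differs from $b_i-b_j$ by at most $1$. For (iv), the copy started from $\max\{n(0),m(0)\}$ dominates both $n(t)$ and $m(t)$, and its sum exceeds that of $m(t)$ by $\|(n(0)-m(0))_+\|_1$.
\end{proof}

For $\delta\ge0$ and $\eps>0$, define
\[
\Psi(\delta,\eps)=\int_\eps^\infty\frac{dz}{z(z+\delta)}=
\begin{cases}\delta^{-1}\log(1+\delta/\eps)&\text{if }\delta>0,\\ 1/\eps&\text{if }\delta=0,\end{cases}
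\]
so that $1/(\delta+\eps)\le\Psi(\delta,\eps)\le1/\eps$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $n(t)$ evolve according to \eqref{eq:symb}, with $\max_in_i(0)-\min_in_i(0)\le K$ and $K\ge2$. Let $\delta\in[0,1]$, and let $J$ be a closed interval with integer endpoints which contains $[\nave-\delta,\nave+\delta]$. For $\eps\in(0,1]$, let $T_\eps$ be the first time at which the nonincreasing quantity
\[
D(t)=\frac1N\sum_i\dist(n_i(t),J)^2
\]
is at most $\eps$. Then, for every $r\ge1$, with probability at least $1-\e^{-r}$,
\[
T_\eps\le\frac C\lambda\Big(\log K+\Psi(\delta,\eps)+\frac r{\delta+\eps}\Big).
\]
In particular, $\Exp[T_\eps]\le C\lambda^{-1}(\log K+\Psi(\delta,\eps))$.
\end{theorem}

The proof rests on three facts: a large disagreement decays exponentially (Section~\ref{sec:large}); a sparse excess becomes much sparser (Section~\ref{sec:sparse}); and a residual disagreement of size $s\le 1$ is halved in time $O(1/(\lambda s))$ (Section~\ref{sec:time}).

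We write $\Delta F$ for the expected one-step increment of a quantity $F$, given the past. For a symmetric matrix $B$, put $B^{ij}=B_{ii}+B_{jj}-2B_{ij}$. If $v(t+1)=v(t)-E_{ij}w(t)$, where $v(t)$ and $w(t)$ are determined by the past, then
\begin{align}
\Delta(v^*Bv)&=-2w^*LBv+\sum_{(i,j)}W_{ij}B^{ij}(w_i-w_j)^2,\label{eq:quad}\\
\Delta\Big(\sum_iB_{ii}v_i\Big)&=-2\sum_iw_i(LB)_{ii}+\sum_{(i,j)}W_{ij}B^{ij}(w_i+w_j).\label{eq:diag}
\end{align}
The first identity is obtained by expanding. The second follows from $\sum_jW_{ij}B^{ij}=2(LB)_{ii}-\sum_jW_{ij}(B_{ii}-B_{jj})$.

\subsection{Large disagreement}\label{sec:large}
Let $\tilde n=n-\nave\1$ and $\sigma^2=\|\tilde n\|^2/N$. Let $G$ be the pseudoinverse of $L$, and set
\[
H=\frac1N\big(\lambda\, n^*Gn+\|\tilde n\|^2\big),\qquad\text{so that}\qquad\sigma^2\le H\le2\sigma^2.
\]

\begin{lemma}\label{lem:H}
For every integer $k$ and every time $T$,
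\[
\Exp[H(T)]\le\beta^TH(0)+(3\lambda T+1)\,\|n(0)-k\1\|_1/N.
\]
\end{lemma}
\begin{proof}
Let $\nu=\|n(0)-k\1\|_1$. By Lemma~\ref{lem:basic}(ii), $\|\tilde n(t)\|_1\le2\|n(t)-k\1\|_1\le2\nu$. Since $2b-n\in\{0,1\}^N$ and $\1^*\tilde n=0$,
\[
2b^*LGn=2b^*\tilde n\ge\|\tilde n\|^2-\tfrac12\|\tilde n\|_1\ge\tfrac12NH-\nu .
\]
Apply \eqref{eq:quad} with $B=G$. As $0\le G^{ij}\le2/\lambda$, Lemma~\ref{lem:basic}(iii) gives
\begin{equation}\label{eq:driftH}
\Delta H\le-\frac\lambda2H+\frac\lambda N\Big(\nu+\sum_{(i,j)}W_{ij}G^{ij}|b_i-b_j|\Big).
\end{equation}
Let $n^+$ and $n^-$ be the copies started from $\max\{n(0),k\1\}$ and $\min\{n(0),k\1\}$. Put $v=n^+-n^-$ and $w=\lceil n^+/2\rceil-\lceil n^-/2\rceil$. Then $0\le w\le v$ and $\1^*v=\nu$. Both $n(t)$ and $k\1$ lie between the two copies, so $|b_i-b_j|\le w_i+w_j$. By \eqref{eq:diag}, the sum in \eqref{eq:driftH} is at most $2\nu+\Delta(\sum_iG_{ii}v_i)$. Since $0\le\sum_iG_{ii}v_i\le\nu/\lambda$, the expectations of that sum over $T$ steps add up to at most $2\nu T+\nu/\lambda$. Iterating \eqref{eq:driftH} proves the claim.
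\end{proof}

\begin{proposition}\label{prop:first}
For all $t\ge0$, we have $\sqrt{\Exp[\sigma^2(t)]}\le\sqrt2\,\beta^{t/2}\sigma(0)+40$.
\end{proposition}
\begin{proof}
Let $f(t)=\sqrt{\Exp[H(t)]}$ and $T\le\lceil2/\lambda\rceil$. Then $\lambda T\le3$ and $\beta^T\ge2^{-\lambda T}\ge1/8$. Apply Lemma~\ref{lem:H} from time $t$, with $k$ an integer median of $n(t)$, for which $\|n(t)-k\1\|_1\le N\sigma(t)$. We get
\[
f(t+T)^2\le\beta^Tf(t)^2+10f(t)\le\big(\beta^{T/2}f(t)+15\big)^2.
\]
Split $[0,t]$ into one short block followed by blocks of length $\lceil2/\lambda\rceil$. This yields $f(t)\le\beta^{t/2}f(0)+15/(1-\e^{-1/2})$, and the last term is less than $40$.
\end{proof}

\subsection{Sparse excess}\label{sec:sparse}
The update exchanges the symbols $(0,1)$, but leaves $(-1,0)$ and $(1,2)$ in place. A unit of excess above an even level therefore moves, and it disappears on reaching an agent below that level. Such an agent may, however, have been filled earlier by another unit. The first lemma provides a weight whose drift is negative, except for a bounded term on a given set of agents. The second controls that term by counting pairs of units.

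\begin{lemma}\label{lem:weight}
Let $p\in(0,1]$, let $\A$ be a set of at least $pN$ agents, and let $\theta=\lambda p/8$. There is a vector $h\ge\1$, with average $\bar h\le2$, such that
\[
Lh\ge\theta h-\tfrac\lambda2\1_\A\qquad\text{and}\qquad\|h-\bar h\1\|\le2\sqrt{|\A|}.
\]
\end{lemma}
\begin{proof}
Among the vectors $g\ge0$ with average $\bar g\le1$, take a minimizer of
\[
\Phi(g)=\tfrac12g^*Lg-\theta\sum_i\big(g_i+\tfrac12g_i^2\big)+\tfrac\lambda2\sum_{i\in\A}g_i .
\]
With $s=\|g-\bar g\1\|$, we have $g^*Lg\ge\lambda s^2$ and $\sum_{i\in\A}g_i\ge|\A|\bar g-\sqrt{|\A|}\,s$. Hence
\[
0=\Phi(0)\ge\Phi(g)\ge\tfrac\lambda2\Big(\tfrac78s^2-\sqrt{|\A|}\,s+\tfrac58|\A|\bar g\Big).
\]
It follows that $s\le\frac87\sqrt{|\A|}$ and $\bar g\le\frac{16}{35}<1$. Each entry of $g$ can thus be increased within the constraints, so all partial derivatives of $\Phi$ at $g$ are nonnegative. This is the required inequality for $h=\1+g$.
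\end{proof}

\begin{lemma}\label{lem:even}
Let $\ell$ be even and $p,y\in(0,1]$. Assume that at least $pN$ entries of $n(0)$ are smaller than $\ell$, and that $Y_\ell(0)\le py$. Then, for all $t\ge0$,
\begin{equation}\label{eq:sparse}
\Exp[Y_\ell(t)]\le Cp\big(\e^{-c\lambda pt}+y^{3/2}\big).
\end{equation}
If $NY_\ell(0)=1$, the term $y^{3/2}$ can be omitted.
\end{lemma}
\begin{proof}
We may take $\ell=0$ and $Y_0(0)>0$, so that $pN\ge1$. Choose a set $\A$ of $\lceil pN\rceil\le2pN$ agents with negative symbols. By monotonicity, we may raise $n(0)$ to $-1$ on $\A$ and to $n(0)_+$ elsewhere. Since $-\1_\A$ is a fixed point, $n(t)\ge-\1_\A$ for all $t$. Define
\[
v=n+\1_\A,\qquad u=n_+,\qquad d=v-u .
\]
Then $u/2\le b\le u\le v$ and $v(t+1)=v(t)-E_{ij}b(t)$. The vector $d$ is the indicator of the agents in $\A$ with $n_i\ge0$. It starts from $0$, and it is nondecreasing in time because $b\ge0$. At all times,
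\begin{equation}\label{eq:sizes}
\1^*v=\1^*u(0)\le pyN,\qquad\|v\|^2\le2\|u\|^2+2\cdot\1^*d\le4pyN .
\end{equation}

\emph{The kernel.} Let $\theta=\lambda p/8$ and $\tau=\lceil\lambda^{-1}\log(1/(py))\rceil$. Set
\[
\Gamma=(1-\theta)^{-\tau},\qquad B=\sum_{s=0}^{\tau-1}(1-\theta)^{-s-1}M^s,\qquad R=\Gamma M^\tau .
\]
The matrices $B$ and $R$ have nonnegative entries, and
\begin{equation}\label{eq:LB}
LB=I+\theta B-R.
\end{equation}
By \eqref{eq:gap}, $R$ has norm at most $1$ on $\1^\perp$. So \eqref{eq:LB} shows that the eigenvalues of $B$ on $\1^\perp$ lie in $[0,2/(\lambda-\theta)]\subset[0,3/\lambda]$. In particular, $0\le B^{ij}\le6/\lambda$. Moreover, $\log\Gamma\le\frac87\theta\tau\le\frac p7\big(1+\log\frac1{py}\big)$, whence $\Gamma\le Cy^{-1/7}$. From \eqref{eq:gap} and \eqref{eq:sizes},
\begin{equation}\label{eq:source}
v^*Rv\le\Gamma\Big(\frac{(\1^*v)^2}N+\e^{-\lambda\tau}\|v\|^2\Big)\le5\Gamma p^2y^2N\le Cp^2y^{3/2}N .
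\end{equation}

\emph{Pairs at the same agent.} Let $Q=\sum_iu_i(u_i-1)$, which is nonincreasing. When $(i,j)$ is selected,
\begin{equation}\label{eq:Q}
(b_i-b_j)^2-b_i-b_j\le\tfrac12\big(Q(t)-Q(t+1)\big).
\end{equation}
If $n_i,n_j\ge0$, this follows from Lemma~\ref{lem:basic}(iii). Replacing a symbol $0$ by $-1$ changes neither $b$ nor $Q(t)$, and it cannot increase $Q(t+1)$. So \eqref{eq:Q} holds in all cases.

\emph{All pairs.} For a nonnegative integer vector $z$, let
\[
\Pi(z)=z^*Bz-\sum_iB_{ii}z_i=\sum_iz_i\,[B(z-e_i)]_i\ge0 .
\]
Put $V=\Pi(v)-\Pi(d)=\Pi(u)+2u^*Bd$. Then
\begin{equation}\label{eq:V}
0\le V\le2\sum_iu_i[B(v-e_i)]_i\le4\sum_ib_i[B(v-e_i)]_i .
\end{equation}
Since $\Pi(d)$ is nondecreasing, \eqref{eq:quad}, \eqref{eq:diag} and \eqref{eq:Q} give
\begin{align*}
\Delta V&\le-2\sum_ib_i[LB(v-e_i)]_i+\sum_{(i,j)}W_{ij}B^{ij}\big((b_i-b_j)^2-b_i-b_j\big)\\
&\le-2\sum_ib_i[LB(v-e_i)]_i-\frac3\lambda\Delta Q .
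\end{align*}
If $b_i>0$, then $u_i\ge1$ and $v_i=u_i+(\1_\A)_i$. Hence $2\sum_ib_i(v_i-1)\ge Q+2b^*\1_\A$. Inserting \eqref{eq:LB} and using \eqref{eq:V}, we obtain
\begin{equation}\label{eq:driftV}
\Delta V+\frac3\lambda\Delta Q\le-Q-2b^*\1_\A-\frac\theta2V+2\xi,\qquad\text{where}\quad\xi=\sum_ib_i[R(v-e_i)]_i\le v^*Rv .
\end{equation}
If $NY_0(0)=1$, then $v$ is always a unit vector, and $\xi=0$.

\emph{The Lyapunov function.} Take $h$ from Lemma~\ref{lem:weight}. As $d$ is nondecreasing,
\[
\Delta(h^*u)\le\Delta(h^*v)=-b^*Lh\le-\frac\theta2h^*u+\frac\lambda2b^*\1_\A .
\]
Let $F=h^*u+\lambda V+3Q$, so that $F\ge\|u\|^2=NY_0$. Adding $\lambda$ times \eqref{eq:driftV} to the last inequality, we get $\Delta F\le-\frac\theta2F+2\lambda\xi$. By \eqref{eq:source},
\[
N\,\Exp[Y_0(t)]\le\e^{-\theta t/2}F(0)+Cpy^{3/2}N,
\]
where the last term is absent if $\xi$ vanishes identically. It remains to check that $F(0)\le CpN$. At time $0$ we have $Q\le pN$ and $h^*u\le2\cdot\1^*u+2\sqrt{|\A|}\,\|u\|\le CpN$. Finally, since $\lambda\tau py\le py\big(1+\log\frac1{py}\big)\le1$,
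\[
\lambda V\le\lambda u^*Bu\le3\|u\|^2+\lambda\tau\Gamma p^2y^2N\le(3+\Gamma)pyN\le CpN.\qedhere
\]
\end{proof}

Above an odd level, an isolated unit of excess is at rest, and it has to be reached by a moving deficit.

\begin{lemma}\label{lem:odd}
Let $\ell$ be odd and $p,y\in(0,1]$. Assume that at every time at least $pN$ entries of $n(t)$ are smaller than $\ell$, and that $Y_\ell(0)\le py$. Then \eqref{eq:sparse} holds for all $t\ge0$.
\end{lemma}
\begin{proof}
We may take $\ell=1$. Consider first a solution with values in $\{0,1,2\}$. Let $Z(t)$ and $S(t)$ be its sets of zeros and of twos, and suppose only that $|Z(0)|\ge pN$ and $|S(0)|\le pyN$. We claim that
\begin{equation}\label{eq:static}
\Exp|S(T)|\le CpN\big(\e^{-c\lambda pT}+y^{3/2}\big).
\end{equation}
The claim is trivial unless $y\le1/144$, $\lambda pT\ge1$ and $S(0)\neq\emptyset$, which we now assume. In particular, $pN\ge1/y$. The zeros move by exchange along the selected edges. When a zero arrives at an agent of $S(t)$, it disappears, and the agent leaves $S(t)$ for good.

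Fix $i\in S(0)$. Let $\varphi_s(j)$ be the probability that the walk with transition matrix $M$, started at $j$, visits $i$ at one of the times $0,\dots,s$. Put $\psi_s=1-\varphi_s/2$ and, for $t\le T$,
\[
F(t)=1_{\{i\in S(t)\}}\prod_{j\in Z(t)}\psi_{T-t}(j)\prod_{j\in S(0)\setminus S(t)}\psi_T(j).
\]
We check that $F$ is a supermartingale. Suppose $t<T$ and $i\in S(t)$, and write $\psi=\psi_{T-t-1}$. For $j\in Z(t)$ we have $j\ne i$, so $(M\psi)(j)=\psi_{T-t}(j)\le\psi(j)$. Thus $\omega_j=(L\psi)(j)/\psi(j)$ lies in $[0,1]$. The exchange along the random edge multiplies $\prod_{j\in Z(t)}\psi(j)$ by a factor whose mean is at most
\[
1+\sum_{j\in Z(t)}\sum_kW_{jk}\Big(\frac{\psi(k)}{\psi(j)}-1\Big)=1-\sum_{j\in Z(t)}\omega_j\le\prod_{j\in Z(t)}(1-\omega_j)=\prod_{j\in Z(t)}\frac{\psi_{T-t}(j)}{\psi(j)} .
\]
Indeed, an edge joining two zeros has no effect, while its two terms in the double sum add up to a nonnegative number. If a zero then disappears at $j$, its factor $\psi(j)$ is replaced by $\psi_T(j)\le\psi(j)$. So $F$ is a supermartingale. Since $\psi_0=1$ away from $i$, and $\e^{-z}\le1-z/2\le\e^{-z/2}$ on $[0,1]$, we conclude that
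\begin{equation}\label{eq:survive}
\Pr[i\in S(T)]\le\exp\Big(-\frac12\sum_{j\in Z(0)}\varphi_T(j)+\sum_{j\in S(0)}\varphi_T(j)\Big).
\end{equation}

Let $G_T=\sum_{s=0}^TM^s$. The Markov property at the first visit to $i$, together with \eqref{eq:gap}, gives
\[
(G_T)_{ji}\le\varphi_T(j)\,(G_T)_{ii}\le(G_{2T})_{ji},\qquad(G_T)_{ii}\le\frac{2T}N+\frac1\lambda .
\]
Call $i$ \emph{good} if $(G_T\1_{Z(0)})_i\ge pT/4$ and $(G_{2T}\1_{S(0)})_i\le pT/16$. For good $i$, the right side of \eqref{eq:survive} is at most
\[
\exp\big(-c\min\{\lambda pT,pN\}\big)\le\e^{-c\lambda pT}+\e^{-c/y}\le\e^{-c\lambda pT}+Cy^{3/2}.
\]

We now count the other agents. The terms with $s\ge T/2$ in $G_T\1_{Z(0)}$ add up to a constant vector with entries at least $pT/2$, plus a vector of norm at most $\e^{-\lambda T/2}\sqrt N/\lambda$. So the first condition fails for at most $16N\e^{-\lambda T}\le16pN\e^{-\lambda pT/2}$ agents, where we used $\e^{-\lambda T/2}\le\e^{-1/(2p)}\le p$. For the second condition, split $\1_{S(0)}$ into its mean and its centered part. The mean contributes at most $3Tpy\le pT/48$ to each entry. The centered part contributes at most $pT/48$ through the terms with $s<s_0=\lfloor pT/48\rfloor$. Its remaining terms add up to a vector of norm at most $\e^{-\lambda s_0}\sqrt{pN}/\lambda$. So the second condition fails for at most $CpN\e^{-\lambda pT/24}$ agents. This proves \eqref{eq:static}.

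In the general case, let $s=\lfloor t/2\rfloor$. Lemma~\ref{lem:even} at level $2$ bounds $\Exp[Y_2(s)]$ by the right side of \eqref{eq:sparse}, with other constants. At time $s$, start a copy from the truncation of $n(s)$ to $[0,2]$. It has at least $pN$ zeros and at most $pyN$ twos, so \eqref{eq:static}, with $T=t-s$, applies to its set $S$ of twos at time $t$. By the inequality $z^2\le z+2(z-1)_+^2$ for integers $z\ge0$, and by Lemma~\ref{lem:basic}(iv),
\[
NY_1(t)\le U_1(t)+2NY_2(t)\le|S|+U_2(s)+2NY_2(s)\le|S|+3NY_2(s).
\]
Taking expectations completes the proof.
\end{proof}

\subsection{Convergence time}\label{sec:time}
Let $\alpha=\lfloor\nave\rfloor$, and from now on let $u_i=(n_i-\alpha-1)_+$ and $w_i=(\alpha-n_i)_+$. Define the residual disagreement
\[
X=\frac1N\sum_i(n_i-\alpha)(n_i-\alpha-1)=\frac1N\sum_i\big(u_i^2+u_i+w_i^2+w_i\big).
\]
Equivalently, $X=\sigma^2-(\nave-\alpha)(\alpha+1-\nave)$. Hence $X$ is nonincreasing in time and unchanged by $n\mapsto\1-n$. Also, $Y_\ell\le X$ for every integer $\ell\ge\nave$. The decrease of $NX$ over any time interval is twice the sum over $\ell$ of the decreases of $U_\ell$, because $2\sum_{\ell\ge k}(z-\ell)_+=(z-k)(z-k+1)$ for integers $z\ge k$.

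\begin{lemma}\label{lem:half}
There is a universal $C$ such that, if $s>0$ and $X(0)\le2s$, then $\Pr[X(T)>s]\le1/\e$ for all $T\ge C\lambda^{-1}\max\{1,1/s\}$.
\end{lemma}
\begin{proof}
If $s\ge2\cdot10^4$ and $T\ge8/\lambda$, Proposition~\ref{prop:first} gives $\Exp[X(T)]\le4\beta^T(2s+\frac14)+3200\le s/\e$, which suffices. For smaller $s$, we show that
\begin{equation}\label{eq:contract}
\Exp[X(T)]\le(1-c)X(0)\qquad\text{if }0<X(0)\le4\cdot10^4\text{ and }T\ge\frac C{\lambda X(0)} .
\end{equation}
Applying this on blocks of length $T=\lceil C/(\lambda s)\rceil$, as long as $X>s$, gives $\Pr[X(kT)>s]\le2(1-c)^k$, and the lemma follows.

Write $X,u,w$ for the initial values, and let $\mu=(\|u\|_1+\|w\|_1)/N\le X/2$. The copies started from $(\alpha+1)\1+u$ and $\alpha\1-w$ enclose $n(t)$. Apply Lemma~\ref{lem:H} to them, with $k=\alpha+1$ and $k=\alpha$ respectively, and with $T=\lceil6/\lambda\rceil$. Adding the squared means and the linear terms of $X$, we find
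\[
\Exp[X(T)]\le2\beta^TX+(3\lambda T+1)\mu+\mu^2+\mu\le X/4+(23+\mu)\mu .
\]
This proves \eqref{eq:contract} if $\mu\le c_1X$, for a small universal $c_1$.

Otherwise, suppose that $\|u\|_1\ge c_1XN/2$, and set $\ell=\alpha+1$. (If instead $\|w\|_1\ge c_1XN/2$, the argument is symmetric, with $\ell=\alpha$.) By the Cauchy--Schwarz inequality, at least $\|u\|_1^2/(NX)\ge cXN$ entries exceed $\ell$. Let $k$ be the number of entries smaller than $\ell$. As $\nave\le\ell$,
\[
\|u\|_1\le\sum_i(\ell-n_i(0))_+=k+\|w\|_1\le k+\sqrt{kNX},
\]
so $k\ge cXN$ too. Let $pN$ be the smaller of these two counts, so that $p\ge cX$. By the reflection $n\mapsto\1-n$, we may assume that $\ell$ is even.

Let $y_0$ be a small universal constant. Choose a set $\B$ of $\lceil y_0pN\rceil$ agents with $n_i(0)>\ell$, and start a copy from $m(0)=\min\{n(0),\ell\1\}+\1_\B$. Lemma~\ref{lem:even} applies to it with $y=|\B|/(pN)\ge y_0$. Either $|\B|=1$ or $y\le2y_0$, and in both cases
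\[
\Exp[U_\ell(m(T))]\le C|\B|\big(y_0^{-1}\e^{-c\lambda pT}+\sqrt{2y_0}\big).
\]
This is at most $|\B|/2$ if $y_0$ is small enough and $\lambda pT$ exceeds a large constant. By Lemma~\ref{lem:basic}(iv), $\Exp[U_\ell(T)]\le U_\ell(0)-|\B|/2$. Hence $\Exp[X(T)]\le X-y_0p$, which proves \eqref{eq:contract}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\ell$ be the upper endpoint of $J$. By reflection and a union bound, after adjusting $C$, it suffices to prove the bound for the first time $T'$ at which $Y_\ell\le\eps$.

We pass through a decreasing sequence of invariant sets of states. Suppose that, from any state in the $(j-1)$-th set, the $j$-th set is reached in $t_j$ steps except with probability $\e^{-\gamma_j}$, where $\gamma_j\ge1$. The number $\nu_j$ of attempts needed then satisfies, given the past,
\[
\Exp[\e^{\gamma_j\nu_j/2}]\le\frac{\e^{\gamma_j/2}}{1-\e^{-\gamma_j/2}}\le\e^{3\gamma_j/2}.
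\]
Let $\kappa=\min_j\gamma_j/(2t_j)$. Jensen's inequality gives $\Exp[\e^{\kappa t_j\nu_j}]\le\e^{3\kappa t_j}$. So, if $Y_\ell\le\eps$ on the last set,
\begin{equation}\label{eq:stages}
\Pr\Big[T'>3\sum_jt_j+\frac r\kappa\Big]\le\e^{-r}.
\end{equation}

Put $p=\delta/2$ and $s=\max\{\eps,py_1\}$, where $y_1$ is a small universal constant. We first halve $X$ repeatedly, from $X(0)\le K^2$ down to $s$, by Lemma~\ref{lem:half}. These stages have $\gamma_j=1$ and $t_j\le C/(\lambda s)$, and their total length is at most $C\lambda^{-1}(\log K+1/s)$. Note that $1/s\le C/(\delta+\eps)\le C\Psi(\delta,\eps)$. If $s=\eps$, we conclude by \eqref{eq:stages}, since $Y_\ell\le X$.

Otherwise $\delta>\eps$, so $\ell\ge\alpha+1$, and from now on $Y_\ell\le X\le py_1\le\delta$. At least $pN$ entries are then smaller than $\ell$ at all times. Indeed, if $\ell=\alpha+1$, their number is at least $\sum_i(\ell-n_i)-\|w\|_1\ge\delta N-NX/2$. If $\ell\ge\alpha+2$, it is at least $N-NX/2$.

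Let $y_{j+1}=y_j^{5/4}$, and suppose that $Y_\ell\le py_j$. By Lemma~\ref{lem:even} or Lemma~\ref{lem:odd}, after $\lceil C\log(1/y_j)/(\lambda p)\rceil$ further steps the expectation of $Y_\ell$ is at most $Cpy_j^{3/2}$. Thus $Y_\ell\le py_{j+1}$, except with probability $Cy_j^{1/4}\le y_j^{1/8}\le1/\e$, provided $y_1$ is small enough. We run this stage for those $j$ with $py_j>\eps$. The numbers $\log(1/y_j)$ grow geometrically, so the total length of these stages is at most
\[
\frac C{\lambda p}\log\frac p\eps\le\frac C\lambda\Psi(\delta,\eps).
\]
For each of them, the ratio of the exponent $\frac18\log(1/y_j)$ to the length is at least $c\lambda\delta$. Hence $\kappa\ge c\lambda(\delta+\eps)$, and \eqref{eq:stages} gives the tail bound. Integrating it gives the bound on the expectation.
\end{proof}

The theorem translates to the real states as follows.

\begin{corollary}\label{cor:x}
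Consider the algorithm \eqref{eq:comp}, with $\max_ix_i(0)-\min_ix_i(0)\le K$ and $K\ge2$.
\begin{itemize}
\item[(i)] The error $\rho(t)=\sqrt{\Exp\|x(t)-\xave(0)\1\|^2/N}$ satisfies $\rho(t)\le\sqrt2\,\beta^{t/2}\rho(0)+22$.
\item[(ii)] Let $\eta\in(0,1/2]$. With probability at least $1-1/N$, for all $t\ge C\lambda^{-1}(\log K+\eta^{-1}\log N)$,
\[
\|x(t)-\xave(0)\1\|_\infty<1+\eta\qquad\text{and}\qquad\max_in_i(t)-\min_in_i(t)\le2 .
\]
\item[(iii)] Let $\Tcon$ be the first time at which $\max_in_i-\min_in_i\le1$, and let $\delta=\dist(\nave,\mathbb Z)$. Then $\|x(t)-\xave(0)\1\|_\infty<1$ for all $t\ge\Tcon$, and
\[
\Exp[\Tcon]\le\frac C\lambda\big(\log K+\Psi(\delta,1/N)\big)\le\frac C\lambda(\log K+N).
\]
\end{itemize}
\end{corollary}
\begin{proof}
The range of $n(0)$ is at most $2K+1$. Since $0\le2x_i-n_i<1$ at all times,
\begin{equation}\label{eq:back}
\big|2\big(x_i(t)-\xave(0)\big)-\big(n_i(t)-\nave\big)\big|<1 .
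\end{equation}
So (i) follows from Proposition~\ref{prop:first}. Next, apply Theorem~\ref{th:main} with $\eps=1/(2N)$, for which $D\le\eps$ means that all symbols lie in $J$. For (ii), take $\delta=\eta$, $r=\log N$ and $J=[\lfloor\nave-\eta\rfloor,\lceil\nave+\eta\rceil]$, an interval of length at most $2$. For (iii), take $J=[\lfloor\nave\rfloor,\lceil\nave\rceil]$. In both cases \eqref{eq:back} gives the bound on $x(t)$.
\end{proof}

The bound of Theorem~\ref{th:main} cannot be improved in general.

\begin{proposition}\label{prop:lower}
Consider the complete graph with uniform probabilities. Let $2\le K\le N$, let $\eps\in[1/(2N),1/24]$, and let $\delta\in[0,1/2]$ with $\delta N$ an integer. There is an initial condition $n(0)$ of range at most $K$, with $\nave=1-\delta$, such that, for $J=[0,1]$,
\[
\Exp[T_\eps]\ge c\lambda^{-1}\big(\log K+\Psi(\delta,\eps)\big).
\]
\end{proposition}
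\begin{proof}
Here $\lambda=2/(N-1)$. It suffices to obtain each of the two terms separately. Start with $\lfloor N/4\rfloor$ twos, $\lfloor N/4\rfloor+\delta N$ zeros, and ones elsewhere. When $j$ twos remain, $D=j/N$, and one of them disappears with probability $\lambda j(j+\delta N)/N$. As $\lfloor\eps N\rfloor+1\le3\eps N$,
\[
\Exp[T_\eps]=\frac N\lambda\sum_{\eps N<j\le N/4}\frac1{j(j+\delta N)}\ge\frac1\lambda\int_{3\eps}^{1/4}\frac{dz}{z(z+\delta)}\ge\frac c\lambda\Psi(\delta,\eps).
\]
The last step uses $3\eps\le1/8$, $\Psi(\delta,1/4)\le4$ and $\Psi(\delta,3\eps)\ge\Psi(\delta,\eps)/3$. This also covers the term $\log K$ for bounded $K$.

For large $K$, add $\lfloor K/2\rfloor-1$ to $\lfloor N/2\rfloor$ of the above entries, and subtract it from as many others. The modified entries are at distance at least $K/6$ from $J$. So at most $36N/K^2$ of these agents can remain unselected at time $T_\eps$. While $j$ of them are unselected, their number decreases with probability at most $2j/N$, and by at most $2$. Summing the expected waiting times gives $\Exp[T_\eps]\ge cN\log K$.
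\end{proof}

\begin{remark}
For $\delta=0$ and $\eps=1/(2N)$, the proposition gives $\Exp[\Tcon]\ge cN/\lambda$. Hence the discrepancy $2$ in Corollary~\ref{cor:x}(ii) cannot be replaced by $1$. The base $\beta$ in Corollary~\ref{cor:x}(i) cannot be lowered either. It is exact for unquantized gossip on the complete graph, and over a fixed number of steps quantization has a bounded effect, however large the initial condition.
\end{remark}

\section{Partially quantized update}\label{sec:partial}
The rule \eqref{eq:part} does not preserve the average. For this rule, \cite{CFFZ} proves that eventually $\|x(t)-\xave(0)\1\|_\infty\le2$.

\begin{theorem}
All three conclusions of Corollary~\ref{cor:x} hold for the algorithm \eqref{eq:part}.
\end{theorem}
\begin{proof}
As observed in \cite{CFFZ}, the symbols again follow \eqref{eq:symb}, because $\lfloor2x_i(t+1)\rfloor=\lfloor x_i(t)\rfloor+q(x_j(t))=a_i(t)+b_j(t)$. Inequality \eqref{eq:back} uses only the conservation of $\nave$. The proof of Corollary~\ref{cor:x} therefore applies unchanged.
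\end{proof}

\section{Discussion}
Table~\ref{tab} collects our bounds for the rules \eqref{eq:comp} and \eqref{eq:part}. In its last two rows, $\delta=\dist(\nave,\mathbb Z)$ and $J=[\lfloor\nave\rfloor,\lceil\nave\rceil]$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Goal & Iterations, up to a factor $C/\lambda$\\
\hline
Root mean square error $O(1)$ & $\log K$\\
$\|x-\xave(0)\1\|_\infty<1+\eta$, with probability $1-1/N$ & $\log K+\eta^{-1}\log N$\\
$D\le\eps$, expected time & $\log K+\Psi(\delta,\eps)$\\
Limit set of \cite{CFFZ}, expected time & $\log K+\Psi(\delta,1/N)$\\
\hline
\end{tabular}
\caption{Upper bounds on the convergence times.}\label{tab}
\end{table}

\subsection{Speed of convergence}
The quantity $\Psi(\delta,\eps)/\lambda$ is the time which the equation $\dot z=-\lambda z(z+\delta)$ takes to descend from infinity to $\eps$. This is the mean-field equation of annihilation on the complete graph. Theorem~\ref{th:main} thus says that, after the first $O(\lambda^{-1}\log K)$ steps, no network is slower than this equation by more than a constant factor. We do not claim that the bound is attained on every graph. For very small $\delta$ and poorly connected networks, estimates of $\Tcon$ through hitting times, as in \cite{LM}, can be better.

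\subsection{Other quantizers and gains}
With the quantizer $x\mapsto\lfloor x\rfloor$, the compensating rule becomes \eqref{eq:comp} after a translation of the states by $1/2$, so our bounds apply to it too. Our proofs use the gain $1/2$ through the form of \eqref{eq:symb}. They do not cover the general gains of \cite{LM}, the probabilistic quantizer, or the totally quantized rule of \cite{CFFZ}.

\begin{thebibliography}{99}
\bibitem{BEF} P.~Berenbrink, R.~Els\"asser, T.~Friedetzky, H.~Hosseinpour, D.~Kaaser, P.~Kling and T.~Sauerwald. (Almost) perfect discrete iterative load balancing. arXiv:2510.15473, 2025.
\bibitem{BFKK} P.~Berenbrink, T.~Friedetzky, D.~Kaaser and P.~Kling. Simple load balancing. arXiv:1808.05389, 2018.
\bibitem{BGPS} S.~Boyd, A.~Ghosh, B.~Prabhakar and D.~Shah. Randomized gossip algorithms. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem{CFFZ} R.~Carli, F.~Fagnani, P.~Frasca and S.~Zampieri. Gossip consensus algorithms via quantized communication. \emph{Automatica}, 46, 2010. arXiv:0907.0748.
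\bibitem{CTW} D.~Coppersmith, P.~Tetali and P.~Winkler. Collisions among random walks on a graph. \emph{SIAM J. Discrete Math.}, 6, 1993.
\bibitem{CT} M.~G.~Crandall and L.~Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.}, 78, 1980.
\bibitem{DV} M.~Draief and M.~Vojnovi\'c. Convergence speed of binary interval consensus. \emph{SIAM J. Control Optim.}, 50, 2012.
\bibitem{EB} S.~R.~Etesami and T.~Ba\c{s}ar. Convergence time for unbiased quantized consensus over static and dynamic networks. arXiv:1403.4109, 2014.
\bibitem{FCFZ} P.~Frasca, R.~Carli, F.~Fagnani and S.~Zampieri. Average consensus by gossip algorithms with quantized communication. In \emph{47th IEEE Conference on Decision and Control}, 4831--4836, 2008.
\bibitem{HK} J.~Haslegrave and P.~Keevash. Dissipative particle systems on expanders. arXiv:2404.04149, 2024.
\bibitem{KBS} A.~Kashyap, T.~Ba\c{s}ar and R.~Srikant. Quantized consensus. \emph{Automatica}, 43:1192--1203, 2007.
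\bibitem{LM} J.~Lavaei and R.~M.~Murray. Quantized consensus by means of gossip algorithm. \emph{IEEE Trans. Automat. Control}, 57, 2012.
\bibitem{Lig} T.~M.~Liggett. \emph{Interacting Particle Systems}. Springer, 1985.
\bibitem{RSW} Y.~Rabani, A.~Sinclair and R.~Wanka. Local divergence of Markov chains and the analysis of iterative load-balancing schemes. In \emph{FOCS}, 1998.
\bibitem{RSSV} J.~Rybicki, J.~Solnerzik, O.~Stietel and R.~Vacus. Space-efficient population protocols for exact majority on general graphs. arXiv:2508.11384, 2025.
\bibitem{SS} T.~Sauerwald and H.~Sun. Tight bounds for randomized load balancing on arbitrary network topologies. In \emph{FOCS}, 2012. arXiv:1201.2715.
\bibitem{SCHK} S.~Shang, P.~Cuff, P.~Hui and S.~Kulkarni. An upper bound on the convergence time for quantized consensus of arbitrary static graphs. arXiv:1409.6828, 2014.
\bibitem{ZM} M.~Zhu and S.~Mart\'inez. On the convergence time of asynchronous distributed quantized averaging algorithms. arXiv:1002.2246, 2010.
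\end{thebibliography}

\end{document}
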